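\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\Delta}
\newcommand{\Dm}{\Delta_{\max}}
\newcommand{\Dth}{\Delta_{\mathrm{TH}}}
\newcommand{\Em}{E_{\max}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Threshold Optimality for Version Innovation Age in Energy-Harvesting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a sensor with a finite battery and Bernoulli energy arrivals that reports a two-state Markov source over a memoryless erasure channel with feedback. Salimnejad, Ephremides, Kountouris, and Pappas showed that a threshold policy minimizes the average truncated Version Innovation Age (VIA) in this system. We give a short proof of their theorem by a maximum principle over pairs of battery levels. It applies directly to any solution of Bellman's equation and needs no value iteration and no enumeration of action combinations. A separate argument shows that the optimal thresholds can be chosen nonincreasing in the battery level, as had been observed numerically.
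\end{abstract}

\section{Introduction}

A sensor that runs on harvested energy cannot report every change of the process it observes, since energy spent now may be missing when an update is more urgent. This urgency is commonly measured by the Age of Information (AoI) \cite{kaul}, by its version-based counterpart \cite{yates}, or, for Markov sources, by the \emph{Version Innovation Age (VIA)} \cite{via}. For many energy harvesting (EH) models, it is optimal to transmit exactly when the age reaches a threshold. The work in \cite{bacinoglu} proved this for a continuous-time model without erasures, with thresholds that are monotone in the stored energy. In discrete time, threshold results were obtained for on-demand AoI over an error-free link \cite{hatami} and for query-based version age \cite{delfani}. In \cite{banerjee}, structural results for rateless coding with a unit battery were derived from inequalities between value iterates. The study in \cite{nikkhah} established an age threshold for an EH actuator and reported a battery threshold numerically.

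Two works are closest to ours. The theorem that we reprove is \cite[Theorem~1]{source}. Its proof reduces to one inequality: an additional energy unit leaves the marginal cost of age at least $p_f$ times as large, where $p_f$ is the erasure probability. The same inequality appeared earlier in \cite[Lemma~2]{wang}, for AoI with a backup energy supply. Both papers prove it by induction along value iteration. They split the inductive step into four combinations of actions, write out one of them, and then appeal to the convergence of the iterates.

This paper keeps the reduction of \cite{source,wang} and replaces the proof of the inequality. We compare \emph{all} pairs of battery levels, rather than adjacent ones, and consider the largest violation. One decision can move two levels further apart, but it cannot reverse their order. A single use of Bellman's equation therefore bounds a positive largest violation by a strictly smaller number, which is impossible. The induction, the four cases, and the convergence question all disappear, and the same computation covers the empty and the full battery. Maximizing over pairs of points is a familiar device from comparison principles for Bellman equations, where it is called doubling of variables \cite{cil}. As a supplement, which the main proof does not use, we establish two further properties of the thresholds that are visible in the numerical results of \cite{source}.

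\section{System Model}
\label{sec:model}

We adopt the slotted model of \cite{source}. The source $X_t\in\{0,1\}$ is a Markov chain that moves from $0$ to $1$ with probability $p$ and from $1$ to $0$ with probability $q$. The battery holds $e_t\in\{0,\dots,\Em\}$ units. In slot $t$, the sensor either spends one unit on a transmission ($\alpha_t=1$) or stays idle ($\alpha_t=0$). It harvests $b_t\in\{0,1\}$ units, with $\Pr[b_t=1]=\beta$. A transmission is delivered if $h_t=1$, which has probability $p_s$, and is erased if $h_t=0$, which has probability $p_f=1-p_s$. The sensor learns the outcome at once. The sequences $(b_t)$ and $(h_t)$ are i.i.d., and they and the source are mutually independent. The VIA $\D_t$ counts the source changes since the last delivery, truncated at $\Dm$. Thus
\begin{align}
e_{t+1}&=\min\{e_t-\alpha_t+b_t,\Em\},\notag\\
\D_{t+1}&=\min\{(1-\alpha_th_t)\D_t+|X_{t+1}-X_t|,\Dm\}.
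\label{eq:dyn}
\end{align}
Throughout, $\Em$ and $\Dm$ are positive integers and
\begin{equation}
\label{eq:par}
0<\beta<1,\qquad 0<p_s\le 1,\qquad p,q\in[0,1].
\end{equation}
The omitted case $p_s=0$ is trivial, because every policy then has the same cost.

\section{Problem Formulation}

Minimizing the average VIA is a Markov decision process (MDP) with the following components.
\begin{itemize}
\item \textbf{States}: the triples $S=(e,x,\D)$ with $0\le e\le\Em$, $x\in\{0,1\}$, and $0\le\D\le\Dm$.
\item \textbf{Actions}: $a\in\{0,1\}$ with $a\le e$. (In \cite{source}, $a=1$ is allowed at $e=0$ but has the same effect as $a=0$.)
\item \textbf{Transition Probabilities}: those induced by \eqref{eq:dyn}.
\item \textbf{Cost}: $\D$ per slot.
\end{itemize}
Over all causal policies $\pi$, the problem is
\begin{equation}
\label{eq:mdp}
\min_{\pi}\ \limsup_{T\to\infty}\frac1T\,\E^{\pi}\Big[\sum_{t=1}^{T}\D_t\,\Big|\,S_1=s\Big].
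\end{equation}

\subsection{Transition Probabilities}

Let $b$ be the energy arrival in a slot, and let $\hat x$ be the source state that follows $x$. An idle slot takes $(e,x,\D)$ to $(\hat e,\hat x,\hat\D)$, where
\[
\hat e=\min\{e+b,\Em\},\quad \hat\D=\min\{\D+|\hat x-x|,\Dm\}.
\]
For a function $V$ of the state, we write
\[
(PV)(e,x,\D)=\E\,V(\hat e,\hat x,\hat\D),\qquad W=PV.
\]
By \eqref{eq:dyn}, a transmission amounts to removing one energy unit, resetting $\D$ to $0$ with probability $p_s$, and then making an idle transition. The expectation $V^a$ of $V$ at the next state under action $a$ is therefore
\begin{equation}
\label{eq:Va}
\begin{aligned}
V^0(e,x,\D)&=W(e,x,\D),\\
V^1(e,x,\D)&=p_fW(e-1,x,\D)+p_sW(e-1,x,0).
\end{aligned}
\end{equation}

\subsection{Analytical Results}

As in \cite{source}, we first check that the standard average-cost theory applies.

\begin{definition}
An MDP is \emph{weakly accessible} if it has a set of states, each reachable from each other under some stationary policy, such that all remaining states are transient under every stationary policy.
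\end{definition}

\begin{proposition}
\label{prop:wa}
If \eqref{eq:par} holds and $pq>0$, then weak accessibility holds for \eqref{eq:mdp}.
\end{proposition}
\begin{IEEEproof}
If the source cannot stay at $x$, the states $(e,x,0)$ are never entered. Any other state $(e,x,\D)$ can be reached from anywhere as follows. Bring the battery to level $\max\{e,1\}$ by idling with arrivals or transmitting without them. Idle without arrivals until the source equals $x+\D$ modulo $2$. Then transmit successfully, with an arrival if and only if $e\ge1$. If $\D=0$, let the source stay in this slot. Otherwise, let it change in this slot and in each of $\D-1$ further idle slots without arrivals. This path has positive probability, and once its loops are deleted, a stationary policy can follow it.
\end{IEEEproof}

\begin{proposition}
\label{prop:bell}
Under \eqref{eq:par}, the optimal value of \eqref{eq:mdp} is a constant $\theta^*$, and Bellman's equation
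\begin{equation}
\label{eq:bell}
\theta^*+V(e,x,\D)=\D+\min_{a\in\{0,1\},\,a\le e}V^a(e,x,\D)
\end{equation}
has a solution. For any solution $V$, a stationary policy that attains the minimum in every state is optimal.
\end{proposition}
\begin{IEEEproof}
We use three facts about MDPs with finitely many states and actions \cite[Secs.~4.1--4.2]{bertsekas}. First, weak accessibility makes the optimal average cost independent of the initial state. Second, if this cost is a constant $\theta^*$ and $V_\gamma$ is the optimal $\gamma$-discounted cost, then
\begin{equation}
\label{eq:limit}
V^{*}=\lim_{\gamma\uparrow1}\big(V_\gamma-\theta^*/(1-\gamma)\big)
\end{equation}
exists and solves Bellman's equation. Third, for any solution, the minimizing actions form an optimal policy.

It remains to see that the optimal cost is constant. For $pq>0$, this follows from Proposition~\ref{prop:wa}. For $pq=0$, the source changes at most once, so transmitting whenever possible has average cost $0$ from every state.
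\end{IEEEproof}

Given a solution $V$ of \eqref{eq:bell}, let $G=V^0-V^1$ be the gain from transmitting, defined for $e\ge1$. Following \cite{source}, \emph{the optimal policy} $\pi^*$ is the minimizer that idles in a tie. That is, it transmits exactly when $e\ge1$ and $G>0$.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:par}, and let $V$ be any solution of \eqref{eq:bell}. For all $e\ge1$ and $x$, the gain $G(e,x,\D)$ is nondecreasing in $\D$. Hence $\pi^*$ has threshold form: there are $\Dth(e,x)\in\{0,\dots,\Dm+1\}$ such that
\[
\pi^*(e,x,\D)=1\iff \D\ge\Dth(e,x).
\]
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}.
\end{IEEEproof}

The value $\Dm+1$ means that the sensor idles at every VIA, as it does for $e=0$. Theorem~\ref{thm:main} is the result of \cite{source}. That paper also argues informally that the sensor should idle at $\D=0$, and it observes numerically that more stored energy never raises the threshold. The next result supplies proofs.

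\begin{theorem}
\label{thm:extra}
Assume \eqref{eq:par}.
\begin{enumerate}
\item For every solution of \eqref{eq:bell}, all thresholds are at least $1$.
\item For the solution $V^*$ in \eqref{eq:limit}, $\Dth(e,x)$ is nonincreasing in $e$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:extra}.
\end{IEEEproof}

\section{Conclusion}

For the EH system of Section~\ref{sec:model}, we derived the threshold structure of the VIA-optimal policy from Bellman's equation by one extremal argument over pairs of battery levels. The argument rests on two features of the battery: a transmission decision cannot reverse the order of two distinct levels, and a common energy arrival can neither reverse their order nor widen their gap. We also showed that some optimal policy has thresholds that are nonincreasing in the stored energy.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
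\label{app:main}

Define the marginal cost of age
\[
v(e,x,\D)=V(e,x,\min\{\D+1,\Dm\})-V(e,x,\D),
\]
which vanishes at $\D=\Dm$, and let $w=Pv$. Raising the truncated VIA by one commutes with an idle transition, so $w$ is the corresponding increment of $W$. We omit the arguments $(x,\D)$ when they agree throughout a formula, and we read $0^0$ as $1$.

By \eqref{eq:Va}, raising $\D<\Dm$ by one changes $V^a(e)$ by $p_f^{\,a}w(e-a)$. We must therefore show that
\begin{equation}
\label{eq:goal}
p_f\,w(e-1)\le w(e),\qquad 1\le e\le\Em.
\end{equation}
For $\D<\Dm$, let $i$ and $j$ be minimizing actions in \eqref{eq:bell} at $(e,x,\D+1)$ and $(e,x,\D)$, respectively. Each is feasible at the other state, so subtracting the two equations gives
\begin{equation}
\label{eq:two}
1+p_f^{\,i}\,w(e-i)\ \le\ v(e)\ \le\ 1+p_f^{\,j}\,w(e-j).
\end{equation}

We first note that $v\ge0$. Indeed, $m=\min v$ satisfies $m\le0$ and $w\ge m$, so \eqref{eq:two} gives $v\ge1+m$ wherever $\D<\Dm$. The minimum is thus attained at $\D=\Dm$, and $m=0$.

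Now let
\begin{equation}
\label{eq:M}
M=\max_{0\le k\le e\le\Em,\ x,\ \D}\ \big\{p_f^{\,e-k}v(k)-v(e)\big\}.
\end{equation}
The expression in braces vanishes when $k=e$ or $\D=\Dm$, so $M\ge0$. A common energy arrival takes levels $k\le e$ to levels with $0\le\hat e-\hat k\le e-k$. Since $v\ge0$, it follows that for all $k\le e$,
\begin{align}
&p_f^{\,e-k}w(k)-w(e)\notag\\
&\qquad\le\E\big[p_f^{\,\hat e-\hat k}\,v(\hat k,\hat x,\hat\D)-v(\hat e,\hat x,\hat\D)\big]\le M.
\label{eq:avg}
\end{align}
Take $k<e$ and $\D<\Dm$. Apply the upper bound in \eqref{eq:two} at level $k$, with its action $j$, and the lower bound at level $e$, with its action $i$. Whatever these actions are, $k-j\le e-i$, so \eqref{eq:avg} applies to this pair of levels and yields
\begin{align}
&p_f^{\,e-k}v(k)-v(e)\notag\\
&\ \le p_f^{\,e-k}-1+p_f^{\,i}\big[p_f^{\,(e-i)-(k-j)}w(k-j)-w(e-i)\big]\notag\\
&\ \le -p_s+M\ <\ M.
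\label{eq:key}
\end{align}
The maximum in \eqref{eq:M} is therefore attained where $k=e$ or $\D=\Dm$, and so $M=0$. With $k=e-1$, inequality \eqref{eq:avg} is now \eqref{eq:goal}.\hfill$\blacksquare$

\begin{remark}
If $p,q<1$, the threshold form does not depend on how ties are resolved. Take $k=e-1$ and $\D<\Dm$ in \eqref{eq:avg}. The quantity inside the expectation is never positive, and by \eqref{eq:key} it is at most $-p_s$ on the event $\{b=0,\hat x=x\}$, which has positive probability. Hence $G$ is strictly increasing in $\D$.
\end{remark}

\section{Proof of Theorem~\ref{thm:extra}}
\label{app:extra}

\emph{Part 1.} Since $G(e,x,0)=W(e,x,0)-W(e-1,x,0)$, it suffices to show that $V$, and with it $W$, is nonincreasing in $e$. Suppose that the maximum $N$ of $V(e)-V(e-1)$ over all $e\ge1$, $x$, and $\D$ is positive, and take a maximizer with the least $e$. As $w\ge0$, \eqref{eq:Va} gives $V^1(e)\le V^0(e-1)$. Idling is therefore not a minimizing action at level $e-1$, so $e\ge2$ and $N\le V^1(e)-V^1(e-1)$. The right side is an average of differences $V(e-1+b,\cdot,\cdot)-V(e-2+b,\cdot,\cdot)$. All of them are at most $N$, and those with $b=0$ are smaller than $N$ by the choice of $e$. Since $\beta<1$, this is a contradiction.

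\emph{Part 2.} Here we use the standard method of finding a cone of functions that the Bellman operator preserves \cite{smith,koole}. For a function $J$ of the state and $e\ge1$, put
\begin{align*}
u_J(e,x,\D)&=J(e-1,x,\D)-J(e,x,\D),\\
g_J(e,x,\D)&=J(e,x,\D)-p_fJ(e-1,x,\D)\\
&\quad-p_sJ(e-1,x,0),
\end{align*}
so that $G=g_{PV}$. Let $\mathcal K$ consist of all $J$ such that
\begin{itemize}
\item[(a)] $J$ is nondecreasing in $\D$;
\item[(b)] $u_J$ is nonnegative and nondecreasing in $\D$;
\item[(c)] $g_J$ is nondecreasing in $e$.
\end{itemize}
Written out, (c) says that for $1\le e<\Em$,
\begin{equation}
\label{eq:c}
u_J(e+1,x,\D)\le p_fu_J(e,x,\D)+p_su_J(e,x,0).
\end{equation}
The set $\mathcal K$ is a closed convex cone that contains all constants and the cost $\D$. Fix $J\in\mathcal K$.

We first show that $PJ\in\mathcal K$. Property (a) is clear. Set $u_J(\Em+1,\cdot,\cdot)=0$, so that \eqref{eq:c} also holds at $e=\Em$. Then $u_{PJ}(e,x,\D)=\E\,u_J(e+b,\hat x,\hat\D)$, which gives (b). Averaging \eqref{eq:c} gives, for $1\le e<\Em$,
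\[
u_{PJ}(e+1)\le p_fu_{PJ}(e)+p_s\,\E\,u_J(e+b,\hat x,0).
\]
By (b), the last expectation is at most $u_{PJ}(e,x,0)$. This proves (c).

Next, write $z^+=\max\{z,0\}$ and set $g_J(0,\cdot,\cdot)=-\infty$. Minimizing over the actions turns $J$ into $F=J-g_J^+$. Explicitly, $F(0)=J(0)$, and for $e\ge1$,
\[
F(e)=\min\{J(e),\ p_fJ(e-1)+p_sJ(e-1,x,0)\}.
\]
We show that $F\in\mathcal K$. Property (a) is again clear. At $\D=0$ we have $g_J=-u_J\le0$ for $e\ge1$, so $F=J$ there. Consequently,
\[
g_F(e)=\min\{g_J(e),0\}+p_f\,g_J(e-1)^+,
\]
which gives (c). For (b), note that
\[
u_F(e)=u_J(e)+g_J(e)^+-g_J(e-1)^+,
\]
and that $z^+-y^+=\max\{0,\min\{z,z-y\}\}$ whenever $y\le z$. Hence $u_F(e)=\max\{u_J(e),\min\{B,C\}\}$, where
\begin{align*}
B&=p_s\big[J(e-1,x,\D)-J(e-1,x,0)\big],\\
C&=p_fu_J(e-1,x,\D)+p_su_J(e-1,x,0),
\end{align*}
with $C=+\infty$ for $e=1$. Each of $u_J(e)$, $B$, and $C$ is nonnegative and nondecreasing in $\D$, which gives (b).

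The discounted Bellman operator $J\mapsto\D+\gamma\,(PJ-g_{PJ}^+)$ is thus a contraction that maps $\mathcal K$ into itself. Its fixed point $V_\gamma$ lies in $\mathcal K$, and by \eqref{eq:limit} so do $V^*$ and $PV^*$. Property (c) for $PV^*$ says that $G$ is nondecreasing in $e$, so the thresholds are nonincreasing in $e$.\hfill$\blacksquare$

\end{document}
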